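\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{doob}{Supermartingale convergence theorem}
\newtheorem*{pinsker}{Pinsker's inequality}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{PRalgorithm}{PR algorithm}

\newcommand{\A}{\mathscr{A}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An elementary proof of the convergence rate for predictive recursion in finite mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive recursion (PR) estimates a mixing distribution in one pass through the data. For a possibly misspecified finite mixture with known support, \citet{martin2012} used the general theory of stochastic approximation to show that PR approaches the best Kullback--Leibler fit almost surely at a nearly root-$n$ rate. This note gives a short direct proof. The exponentiated Kullback--Leibler divergence between the target and the estimate contracts in conditional mean, up to a second-order error, throughout the interior of the simplex. One nonnegative supermartingale then gives consistency and the rate together. The same calculation leads to a mean-square bound and to a sharper almost sure rate.
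\end{abstract}

\section{Introduction}
\label{S:intro}

A mixing distribution can be estimated sequentially by averaging the current guess with its own Bayes update each time an observation arrives. This is the \emph{predictive recursion} (PR) algorithm of \citet{nqz} and \citet{newton02}. The basic result on its speed for finite mixtures is Theorem~2 of \citet{martin2012}: if the mixture that best approximates the data-generating density gives positive mass to every support point, then the PR estimate converges almost surely, at a rate which suitable weights bring arbitrarily close to $n^{-1/2}$.

Martin's proof associates a differential equation with the recursion and obtains consistency from Lyapunov theory and Theorem~5.2.3 of \citet{kushner}. It then locates the eigenvalues of a Jacobian, shows that a weighted noise series converges, and applies a general rate theorem for stochastic approximation \citep[Theorem~3.1.1]{chen2002}. Most of the analysis is inside the two quoted theorems.

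The purpose of this note is to replace that argument by a one-step inequality,
\[
\E(V_n \mid \text{past}) \leq (1-cw_n+Cw_n^2)V_{n-1} + Cw_n^2,
\]
in which $w_n$ is the PR weight, $c$ and $C$ are positive constants, and $V_n$ controls the squared estimation error. The inequality holds however close the estimate is to the boundary of the simplex. So there is no need to prove consistency first, to localize, or to study a differential equation or its linearization. The only limit theorem used is that a nonnegative supermartingale converges.

Section~\ref{S:pr} reviews PR and the earlier work on which the argument draws. Section~\ref{S:rate} contains the whole proof of Martin's theorem, for the same weights and the same range of exponents, with misspecification allowed. Section~\ref{S:sharp} is a supplement that improves the rate. Martin's application to mixtures with unknown support is not considered here.

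\section{Predictive recursion}
\label{S:pr}

Let $Y_1,Y_2,\ldots$ be independent with common density $m$, and let $\A_n$ be the $\sigma$-algebra generated by the first $n$ of them. Given known densities $p(\cdot \mid u)$ indexed by a finite set $\U$, the working model is
\[
m_f(y) = \sum_{u \in \U} p(y \mid u) f(u), \quad f \in \FF,
\]
where $\FF$ is the simplex of probability vectors on $\U$. The density $m$ need not be of this form. Call $f \in \FF$ \emph{interior} if all of its entries are positive.

\begin{PRalgorithm}
Fix an interior $f_0 \in \FF$ and nonrandom weights $w_n \in (0,1)$. For $n \geq 1$, put
\begin{equation}
\label{eq:pr}
f_n(u) = f_{n-1}(u) \Bigl\{ 1-w_n + w_n \frac{p(Y_n \mid u)}{m_{f_{n-1}}(Y_n)} \Bigr\}, \quad u \in \U.
\end{equation}
The corresponding density estimate is $m_n = m_{f_n}$.
\end{PRalgorithm}

An interior starting point, implicit in \citet{martin2012}, is necessary because a zero entry stays zero. With such a start, $f_n(u) \geq f_0(u)\prod_{i \leq n}(1-w_i) > 0$, so the functions of $f_n$ considered below are finite and integrable.

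The Kullback--Leibler divergence between mixing distributions has long been the main tool for proving that PR is consistent. \citet{ghoshtokdar} gave it an approximate martingale representation, and \citet{martinghosh} used it as a Lyapunov function. The martingale approach was carried to general supports by \citet{tmg} and to misspecified models by \citet{mt-rate}; see also \citet{dixit}. These arguments are the closest ancestors of the one below, but they do not yield a nearly root-$n$ rate. More recently, \citet{ff2024,ff2026} obtained finite-grid rates for empirical Bayes procedures built on PR, under moment conditions on ratios of kernels. For a different algorithm, stochastic mirror descent, \citet{ajk} derive rates in expectation from a one-step recursion when those ratios are bounded.

Three further ideas are borrowed. The product $\prod_u f(u)^{f^\star(u)}$, whose reciprocal appears below, is the classical Lyapunov function for the replicator equation at an equilibrium $f^\star$ \citep{hofbauer}. That the factor in \eqref{eq:pr} only needs to be controlled from below is familiar in online learning, where the same update is called Soft-Bayes \citep{orseau}. And the passage from a contraction inequality to an almost sure rate is the argument of \citet{robbinssiegmund} applied to a rescaled sequence, as in \citet{liuyuan}. What this note adds is the global contraction for PR, Lemma~\ref{lem:step}, which needs no moment condition on ratios of kernels.

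\section{Asymptotics for PR with known support}
\label{S:rate}

Write $K(m,m') = \int m \log(m/m')\,dy$ for the Kullback--Leibler divergence, and $\langle \cdot,\cdot \rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

\begin{assumption}
\label{as:model}
The minimum $K^\star$ of $f \mapsto K(m,m_f)$ over $\FF$ is finite and is attained at a single point $f^\star$, which is interior.
\end{assumption}

This is the setting of Martin's theorem, where $f^\star$ is defined as the unique minimizer and is assumed interior. Martin invokes continuity of the kernel and identifiability for the existence and uniqueness of $f^\star$, and neither condition has any further role here.\footnote{For identifiability to imply uniqueness, it should be read as saying that $m_f=m_g$ almost everywhere on $\{m>0\}$ only if $f=g$; strict concavity of the logarithm then applies. If the kernels differed only where $m$ vanishes, every $f$ would be a minimizer and PR would never leave $f_0$.}

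Let $Y$ have density $m$. Since $K^\star<\infty$, we have $m_{f^\star}(Y)>0$ almost surely, and we can define
\[
q(u) = \frac{p(Y \mid u)}{m_{f^\star}(Y)}, \qquad
T_f = \langle f,q \rangle = \frac{m_f(Y)}{m_{f^\star}(Y)}, \qquad
B = \frac{1}{\min_u f^\star(u)} \geq 1.
\]
Because $\langle f^\star,q \rangle = 1$, every $q(u)$ lies in $[0,B]$, and $0<T_f \leq B$ for interior $f$. The first lemma is the only place where the optimality of $f^\star$ is used.

\begin{lem}
\label{lem:moments}
There is a $\lambda>0$ such that, for all $f \in \FF$,
\[
\E T_f = 1 \quad \text{and} \quad \E(T_f-1)^2 \geq \lambda \|f-f^\star\|^2.
\]
\end{lem}

\begin{proof}
Let $v \neq 0$ have entries summing to zero. For small $|h|$, the vector $f^\star+hv$ is in $\FF$, and
\[
K(m,m_{f^\star+hv}) - K^\star = -\E \log(1+h\langle v,q \rangle)
\]
has a strict minimum at $h=0$. As $q$ is bounded, we may differentiate under the expectation to get $\E\langle v,q \rangle=0$. As the minimum is strict, $\langle v,q \rangle$ is not almost surely zero. So the quadratic form $\E\langle v,q \rangle^2$ is positive definite on the finite-dimensional space $\{v: \sum_u v(u)=0\}$. Now take $v=f-f^\star$, for which $\langle v,q \rangle = T_f-1$.
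\end{proof}

For interior $f$, define
\[
L(f) = \sum_u f^\star(u) \log\frac{f^\star(u)}{f(u)}, \qquad
V(f) = e^{L(f)}-1 = \prod_u \Bigl\{ \frac{f^\star(u)}{f(u)} \Bigr\}^{f^\star(u)} - 1,
\]
and write $L_n=L(f_n)$ and $V_n=V(f_n)$. Pinsker's inequality (Appendix~\ref{S:tools}) gives
\begin{equation}
\label{eq:pinsker}
\tfrac12 \|f-f^\star\|^2 \leq L(f) \leq V(f),
\end{equation}
so it is enough to find a rate for $V_n$. We also need a bound in the other direction.

\begin{lem}
\label{lem:compare}
For interior $f$,
\[
\frac{V(f)}{1+V(f)} \leq \min\{L(f),1\} \leq 3B^2 \|f-f^\star\|^2.
\]
\end{lem}

\begin{proof}
The left side equals $1-e^{-L(f)}$, which gives the first inequality. If $f(u) \geq f^\star(u)/3$ for all $u$, then $\log x \leq x-1$ yields
\[
L(f) \leq \sum_u \frac{\{f(u)-f^\star(u)\}^2}{f(u)} \leq 3B\|f-f^\star\|^2.
\]
Otherwise $\|f-f^\star\| \geq 2/(3B)$, and so $3B^2\|f-f^\star\|^2>1$.
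\end{proof}

The next lemma is the main step. The divergence $L$ cannot in general contract on the whole interior: it blows up at the boundary, while one PR step may change it by only $O(w_n)$. Exponentiating turns an additive decrease into a proportional one. The other obstacle is that the factor $1/T_f$ in the update can be very large. But a large factor only helps, so it can be capped.

\begin{lem}
\label{lem:step}
Let $c=\lambda/(3B^3)$ and $C=18B^2$. Whenever $w_n \leq 1/2$,
\[
\E(V_n \mid \A_{n-1}) \leq (1-cw_n+Cw_n^2)V_{n-1} + Cw_n^2.
\]
\end{lem}

\begin{proof}
Work conditionally on $\A_{n-1}$, with $Y=Y_n$, $f=f_{n-1}$, $w=w_n$ and $T=T_f$. Put
\[
R=\min\{1/T,3\} \quad \text{and} \quad z(u)=w\{Rq(u)-1\}.
\]
By \eqref{eq:pr}, $f_n(u) \geq f(u)\{1+z(u)\}$. Also $z(u) \geq -1/2$, $|z(u)| \leq 3Bw$, and $\langle f^\star,z \rangle = w(R-1)$. The arithmetic--geometric mean inequality, followed by $(1+z)^{-1} \leq 1-z+2z^2$ for $z \geq -1/2$, gives
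\begin{equation}
\label{eq:path}
\frac{1+V_n}{1+V_{n-1}}
\leq \prod_u \{1+z(u)\}^{-f^\star(u)}
\leq \sum_u \frac{f^\star(u)}{1+z(u)}
\leq 1-w(R-1)+Cw^2.
\end{equation}
Next,
\[
R-1 \geq (1-T) + (1-T)^2/B.
\]
Indeed, if $T \geq 1/3$ then the left side is $(1-T)+(1-T)^2/T$, and $T \leq B$. If $T<1/3$ then the left side is $2$, and each term on the right is at most $1$. Taking expectations and using Lemmas~\ref{lem:moments} and~\ref{lem:compare},
\[
\E(R-1) \geq \frac{\lambda}{B}\|f-f^\star\|^2 \geq \frac{cV_{n-1}}{1+V_{n-1}}.
\]
Insert this in the expectation of \eqref{eq:path}, multiply by $1+V_{n-1}$, and subtract $1$.
\end{proof}

The conditions on the weights are those of \citet{martin2012}. Both are satisfied by $w_n=(n+1)^{-\gamma}$ with $1/2<\gamma<1$.

\begin{assumption}
\label{as:sum}
The series $\sum_n w_n$ diverges, and $\sum_n w_n^{1+\eps}$ converges for some $\eps \in (0,1]$.
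\end{assumption}

\begin{assumption}
\label{as:slow}
As $n \to \infty$, $w_n^{-1}-w_{n-1}^{-1} \to 0$.
\end{assumption}

We can now prove Martin's theorem. The case $\delta=0$ is consistency.

\begin{thm}
\label{thm:rate}
Let Assumptions~\ref{as:model}--\ref{as:slow} hold and let $0 \leq \delta \leq (1-\eps)/2$. Then, almost surely, $V_n=o(w_n^{2\delta})$, and hence $\|f_n-f^\star\|=o(w_n^\delta)$.
\end{thm}

\begin{proof}
Set $X_n=V_n/w_n^{2\delta}$. We have $w_n \to 0$ and
\begin{equation}
\label{eq:ratio}
w_n/w_{n-1} = 1-w_n(w_n^{-1}-w_{n-1}^{-1}) = 1+o(w_n),
\end{equation}
so $(1-cw_n+Cw_n^2)(w_{n-1}/w_n)^{2\delta} = 1-cw_n+o(w_n)$. By Lemma~\ref{lem:step}, there is a nonrandom $N$ such that
\begin{equation}
\label{eq:scaled}
\E(X_n \mid \A_{n-1}) \leq (1-cw_n/2)X_{n-1} + Cw_n^{2-2\delta}, \quad n>N.
\end{equation}
The last term is summable because $2-2\delta \geq 1+\eps$. Therefore
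\[
X_n + \frac{c}{2}\sum_{i=N+1}^n w_iX_{i-1} + C\sum_{i>n} w_i^{2-2\delta}, \quad n \geq N,
\]
is a nonnegative supermartingale, and almost surely it has a finite limit. Its middle term is then increasing and bounded, so $\sum_i w_iX_{i-1}<\infty$, and $X_n$ converges as well. Since $\sum_i w_i=\infty$, the limit of $X_n$ is zero. The bound on $\|f_n-f^\star\|$ follows from \eqref{eq:pinsker}.
\end{proof}

Martin's rates for the mixture density follow at once. Since Lemma~\ref{lem:step} is global and its constants are nonrandom, so does a mean-square bound.

\begin{cor}
\label{cor:mixture}
In the setting of Theorem~\ref{thm:rate}, almost surely
\[
\int |m_n-m_{f^\star}|\,dy = o(w_n^\delta) \quad \text{and} \quad K(m,m_n)-K^\star = o(w_n^{2\delta}).
\]
Moreover, $\E\|f_n-f^\star\|^2=O(w_n)$.
\end{cor}

\begin{proof}
The integral is at most $\sum_u |f_n(u)-f^\star(u)|$. For interior $f$, Jensen's inequality with the probability weights $f^\star(u)q(u)$ gives
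\begin{equation}
\label{eq:kl}
K(m,m_f)-K^\star = -\E\log T_f \leq \E\sum_u f^\star(u)q(u)\log\frac{f^\star(u)}{f(u)} = L(f),
\end{equation}
where $\E q(u)=1$ is Lemma~\ref{lem:moments} at a vertex of $\FF$. Since $L_n \leq V_n$, this proves the second claim. Finally, the derivation of \eqref{eq:scaled} is also valid for $\delta=1/2$. For large $n$ it bounds $\E V_n/w_n$ by a convex combination of $\E V_{n-1}/w_{n-1}$ and $2C/c$. Thus $\E V_n=O(w_n)$, and \eqref{eq:pinsker} applies.
\end{proof}

\section{A sharper almost sure rate}
\label{S:sharp}

For $w_n=(n+1)^{-\gamma}$ with $1/2<\gamma<1$, Theorem~\ref{thm:rate} allows any $\delta<1-1/(2\gamma)$. The error is therefore $o(n^{-a})$ for every $a<\gamma-1/2$, a nearly root-$n$ rate when $\gamma$ is close to $1$. The remark after Theorem~2 in \citet{martin2012} states the rate $o(n^{-\{1-1/(2\gamma)\}})$. This is more than substitution gives, because $w_n^\delta$ is of order $n^{-\gamma\delta}$ rather than $n^{-\delta}$. The stated rate is nevertheless true, and a better one can be extracted from \eqref{eq:path}.

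Rates of the order below are known for stochastic approximation through laws of the iterated logarithm \citep{pelletier}. The direct proof here combines two standard devices: an exponential drift bound \citep{hajek} and the square root of a likelihood ratio \citep[e.g.,][]{walker}.

\begin{thm}
\label{thm:sharp}
Under Assumptions~\ref{as:model}--\ref{as:slow}, $L_n \leq 2w_n\log(1/w_n)+O(w_n)$ almost surely. Hence both $\|f_n-f^\star\|^2$ and $K(m,m_n)-K^\star$ are almost surely $O\{w_n\log(1/w_n)\}$.
\end{thm}

\begin{proof}
By \eqref{eq:pinsker} and \eqref{eq:kl}, it suffices to show that $M_n=w_n\exp\{L_n/(2w_n)\}$ is almost surely bounded. Let $G_n$ be the event that $L_n \leq 1$ and $f_n(u) \geq f^\star(u)/3$ for all $u$. By Theorem~\ref{thm:rate} with $\delta=0$, almost surely $G_n$ occurs for all large $n$.

Suppose that $w_n \leq 1/2$ and that $G_{n-1}$ occurs, and keep the notation from the proof of Lemma~\ref{lem:step}. Then $T \geq 1/3$, so $1-R=1-1/T \leq \log T$. Taking logarithms in \eqref{eq:path} gives
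\[
L_n \leq L_{n-1}+w_n\log T+Cw_n^2.
\]
Since $(\sqrt T-1)^2 \geq (T-1)^2/(4B)$, Lemmas~\ref{lem:moments} and~\ref{lem:compare} give
\[
\E(\sqrt T \mid \A_{n-1}) = 1-\tfrac12\E\{(\sqrt T-1)^2 \mid \A_{n-1}\} \leq 1-cL_{n-1}/8.
\]
It follows that, on $G_{n-1}$,
\begin{align*}
\E(M_n \mid \A_{n-1})
&\leq M_{n-1}\frac{w_n}{w_{n-1}} \exp\Bigl\{ \Bigl( \frac{w_n^{-1}-w_{n-1}^{-1}}{2}-\frac c8 \Bigr)L_{n-1} + \frac{Cw_n}{2} \Bigr\} \\
&\leq M_{n-1}\exp(Cw_{n-1}-cL_{n-1}/16),
\end{align*}
where the second line holds beyond a nonrandom index, by Assumption~\ref{as:slow} and \eqref{eq:ratio}. If the last exponent is positive, then $L_{n-1}<16Cw_{n-1}/c$, so $M_{n-1} \leq e^{8C/c}w_{n-1}$. Also $e^{Cw_{n-1}}-1 \leq e^Cw_{n-1}$. Whatever the sign of the exponent, we conclude that
\[
\E(M_n \mid \A_{n-1}) \leq M_{n-1}+Dw_{n-1}^2 \quad \text{on } G_{n-1},
\]
with $D=e^{C+8C/c}$. So, for each sufficiently large $k$,
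\[
M_n \mathbf{1}_{G_k \cap \cdots \cap G_n} + D\sum_{i \geq n} w_i^2, \quad n \geq k,
\]
is a nonnegative supermartingale, and is almost surely bounded. Almost every sample path lies in $\bigcap_{n \geq k}G_n$ for some such $k$, so $\sup_n M_n<\infty$ almost surely.
\end{proof}

In particular, $\|f_n-f^\star\|=o(w_n^\delta)$ almost surely for every $\delta<1/2$, regardless of $\eps$. For $w_n=(n+1)^{-\gamma}$ the error is $O(n^{-\gamma/2}\sqrt{\log n})$. This implies the rate in Martin's remark, because $\gamma/2-\{1-1/(2\gamma)\}=(1-\gamma)^2/(2\gamma)>0$.

\appendix

\section{Standard results used in the proofs}
\label{S:tools}

Apart from elementary calculus and convexity, the proofs rely on two textbook facts; see \citet[Chapter~5]{breiman} and \citet[Lemma~11.6.1]{cover}, respectively.

\begin{doob}
Let $S_n \geq 0$ be integrable and $\A_n$-measurable for $n \geq N$, with $\E(S_n \mid \A_{n-1}) \leq S_{n-1}$ for $n>N$. Then $S_n$ converges almost surely to a finite limit.
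\end{doob}

\begin{pinsker}
For probability vectors $g$ and $f$ on a finite set,
\[
\sum_u g(u)\log\frac{g(u)}{f(u)} \geq \frac12\Bigl\{ \sum_u |g(u)-f(u)| \Bigr\}^2.
\]
\end{pinsker}

\end{document}
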